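# A short proof of entropy bounds for switched nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the upper and lower bounds of Yang, Liberzon, and Hespanha for the topological entropy of a switched nonlinear system. The hypotheses are unchanged: finitely many continuously differentiable, forward complete modes, a fixed switching signal whose switches do not accumulate, a compact initial set with nonempty interior, and finite asymptotic matrix measures or traces for the persistent modes. Both bounds follow from textbook calculus and the integral of one pointwise inequality. For block-diagonal systems, the same method replaces two separately proved lower bounds with a single bound that implies both. An example shows that it can exceed both.

## I. Introduction

Topological entropy measures how fast the number of distinguishable trajectories grows with the length of the observation. It was introduced through open covers by Adler, Konheim, and McAndrew [1], recast as a count of trajectories by Bowen [2] and Dinaburg [3], and carried over to nonautonomous maps by Kolyada and Snoha [4].

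Two classical arguments are used to estimate it. A Lipschitz bound on the dynamics turns a fine cover of the initial set into a set of approximating trajectories, which bounds entropy from above [5, Th. 3.2.9], [6]. Growth of volume bounds it from below. Both arguments appear in control theory, where entropy describes the data rates needed for set invariance [7] and state estimation [8]. In particular, Liberzon and Mitra [8] bounded estimation entropy by the matrix measure and the trace of the Jacobian.

For a switched system, each mode should count according to the time spent in it. Linear modes were treated in [9]–[11]. Yang, Liberzon, and Hespanha treated nonlinear modes in [12] and then proved a stronger theorem [13, Sec. III]: if the relevant asymptotic constants are finite for all modes that recur, only the modes active on a set of positive upper density enter the bounds. The later time-varying bounds in [14, Th. 1] use one limit over all times in place of a weighted average, so they do not contain this theorem. We know of no earlier proof of the full statement other than that of [13].

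Our objective is to simplify that proof. It obtains the theorem as the one-block case of two theorems on block-diagonal systems, using three auxiliary results:

1. a lemma that converts lattice spacings into entropy estimates [13, Sec. VI-B];
2. a lemma comparing upper limits of sums of maxima, each inequality of which has its own three-stage proof [13, Sec. VI-C];
3. a refinement of [11, Lemma 1], which removes the running maxima from the final upper bound.

The proof below uses neither this reduction nor these results. We compare the instantaneous growth rate with the constant of the active mode *before* integrating or counting. The excess tends to zero, so its integral is $o(t)$. This is our only lemma, and it serves both bounds. The two classical arguments then apply directly.

Section II fixes the setting, and Section III states the theorem. Section IV treats block-diagonal systems. There, observing each block at its own time gives both lower bounds of [13, Sec. IV-B], under their original hypotheses, from one volume estimate. Section V contains an example, Section VI the proofs, and Section VII a summary. The proof of the main theorem occupies Subsections VI-A to VI-C and does not depend on Sections IV and V.

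The covering and volume arguments are not ours, and we use the variational equation as [6], [13] do. Bounding the growth by an increasing exponential before counting is also a known device; Schmidt uses it for scalar switched linear systems [9, Prop. 3.2]. Our contributions are the direct reduction to these arguments and the combined lower bound of Section IV.

*Notations:* We write $\operatorname{co}$, $\operatorname{vol}$, and $\operatorname{tr}$ for convex hull, Lebesgue measure, and trace, and $Jf$ for the Jacobian matrix of $f$. A norm $|\cdot|$ on $\mathbb R^n$ induces the matrix norm $\|\cdot\|$. Logarithms are natural.

## II. Preliminaries

Let $\mathcal P$ be a finite set. For each *mode* $p\in\mathcal P$, let $f_p$ be a continuously differentiable, forward complete vector field on $\mathbb R^n$. Fix a right-continuous, piecewise-constant signal $\sigma:[0,\infty)\to\mathcal P$ with finitely many switches on every bounded interval. The switched system is

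$$\dot x=f_{\sigma(t)}(x), \tag{1}$$

and $\xi(t,x)$ denotes its solution with $\xi(0,x)=x$. Fix also a compact *initial set* $K\subset\mathbb R^n$ with nonempty interior. These assumptions hold throughout.

### A. Entropy definition

A set $E\subset K$ is *$(T,\varepsilon)$-spanning* if every $y\in K$ admits an $x\in E$ with

$$|\xi(t,y)-\xi(t,x)|<\varepsilon\qquad\forall t\in[0,T].$$

Let $S(\varepsilon,T)$ be the least cardinality of such a set, which is finite by compactness. The *topological entropy* of (1) is

$$h:=\lim_{\varepsilon\searrow0}\limsup_{T\to\infty}\frac1T\log S(\varepsilon,T)\ \ge 0.$$

All norms on $\mathbb R^n$ are equivalent, so $h$ does not depend on the norm.

### B. Active times, active rates, and persistent modes

The *active time* and *active rate* of mode $p$ are

$$\tau_p(t):=\operatorname{vol}\{s\in[0,t]:\sigma(s)=p\},\qquad \rho_p(t):=\tau_p(t)/t\quad(t>0).$$

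A mode is *persistent* if it is active at arbitrarily large times, and *strongly persistent* if $\limsup_{t\to\infty}\rho_p(t)>0$. These modes form the sets $\mathcal P_\infty$ and $\mathcal P_\infty^+\subset\mathcal P_\infty$, respectively. Thus $\tau_p(t)=o(t)$ for every $p\notin\mathcal P_\infty^+$.

## III. Entropy of general switched nonlinear systems

Fix any norm on $\mathbb R^n$. The *matrix measure* of $B\in\mathbb R^{n\times n}$ is

$$\mu(B):=\lim_{s\searrow0}\frac{\|I+sB\|-1}{s}.$$

It is continuous, since $|\mu(B)-\mu(B')|\le\|B-B'\|$. For $p\in\mathcal P_\infty$, put

$$\hat\mu_p:=\limsup_{t\to\infty:\,\sigma(t)=p}\ \max_{v\in\xi(t,\operatorname{co}(K))}\mu(Jf_p(v)),\qquad
\check\chi_p:=\liminf_{t\to\infty:\,\sigma(t)=p}\ \min_{v\in\xi(t,K)}\operatorname{tr}(Jf_p(v)). \tag{2}$$

The following is the main theorem of [13]. We prove it in Subsection VI-C.

**Theorem 1** (Yang, Liberzon, and Hespanha).

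1. *If $\hat\mu_p$ is finite for every $p\in\mathcal P_\infty$, then*

$$h\le\max\Big\{\limsup_{t\to\infty}\sum_{p\in\mathcal P_\infty^+}n\hat\mu_p\rho_p(t),\ 0\Big\}. \tag{3}$$

2. *If $\check\chi_p$ is finite for every $p\in\mathcal P_\infty$, then*

$$h\ge\max\Big\{\limsup_{t\to\infty}\sum_{p\in\mathcal P_\infty^+}\check\chi_p\rho_p(t),\ 0\Big\}. \tag{4}$$

The theorem requires no dwell time, no convergence of the active rates, and no boundedness of solutions. In [13], the hypothesis of part 2 is printed with $\check\mu_p$; the notes after the statement there show that $\check\chi_p$ is meant.

*Remark 1.* Our proof uses the constants (2) only as one-sided bounds. Hence (3) holds with any real numbers $b_p\ge\hat\mu_p$, $p\in\mathcal P_\infty$, in place of $\hat\mu_p$, even if some $\hat\mu_p=-\infty$. Likewise, (4) holds with any real numbers $a_p\le\check\chi_p$, $p\in\mathcal P_\infty$, even if some $\check\chi_p=+\infty$.

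## IV. Entropy of switched block-diagonal systems

Suppose that (1) splits into independent blocks:

$$\dot x_i=f^i_{\sigma(t)}(x_i),\qquad x_i\in\mathbb R^{n_i},\quad i=1,\dots,m. \tag{5}$$

Block $i$ has solution map $\xi^i$, a norm $|\cdot|_i$, and matrix measure $\mu_i$. Its initial set $K_i$ is the projection of $K$ onto $\mathbb R^{n_i}$. Let $\hat\mu_p^i$ and $\check\chi_p^i$ be its constants (2). For a real array $c=(c_p^i)$, define

$$M_i^c(T):=\max_{t\in[0,T]}\sum_{p\in\mathcal P_\infty^+}c_p^i\tau_p(t)\ \ge0,\qquad
H(c):=\limsup_{T\to\infty}\frac1T\sum_{i=1}^mM_i^c(T).$$

This expression goes back to the entropy formula for diagonal linear modes in [10]. The next result is proved in Subsection VI-D.

**Theorem 2.** *Consider the system (5).*

1. *If real numbers $b_p^i$ satisfy $b_p^i\ge n_i\hat\mu_p^i$ for all $i$ and all $p\in\mathcal P_\infty$, then $h\le H(b)$.*
2. *If real numbers $a_p^i$ satisfy $a_p^i\le\check\chi_p^i$ for all $i$ and all $p\in\mathcal P_\infty$, then $h\ge H(a)$.*

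Part 1 is the upper bound of [13, Sec. IV-B]. That section also gives two lower bounds, neither of which dominates the other. One is proved with volumes. The other is proved with separated sets and a lower estimate on the distance between solutions, and uses the constants

$$\check\mu_p^i:=\liminf_{t\to\infty:\,\sigma(t)=p}\ \min_{v\in\operatorname{co}(\xi^i(t,K_i))}-\mu_i(-Jf_p^i(v)).$$

Part 2 implies both.

**Corollary 1** ([13, Sec. IV-B]). *For the system (5), if $\check\chi_p^i$ is finite for all $i$ and all $p\in\mathcal P_\infty$, then*

$$h\ge\limsup_{T\to\infty}\sum_{i=1}^m\max\Big\{\sum_{p\in\mathcal P_\infty^+}\check\chi_p^i\rho_p(T),\ 0\Big\}. \tag{6}$$

*If $\check\mu_p^i$ is finite for all $i$ and all $p\in\mathcal P_\infty$, then*

$$h\ge H\big((n_i\check\mu_p^i)\big). \tag{7}$$

*Proof.* For (6), take $a_p^i=\check\chi_p^i$ and keep only $t=0$ and $t=T$ in each maximum $M_i^a(T)$. For (7), recall that every eigenvalue of $B\in\mathbb R^{n_i\times n_i}$ has real part at least $-\mu_i(-B)$ [15, Th. 2.8.5]. Thus $\operatorname{tr}(B)\ge-n_i\mu_i(-B)$. It follows that $\check\chi_p^i\ge n_i\check\mu_p^i$, so we may take $a_p^i=n_i\check\mu_p^i$. ∎

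## V. Example

Let $\dot x_1=B_\sigma x_1$ in $\mathbb R^2$ and $\dot x_2=\beta_\sigma x_2$ in $\mathbb R$, where

$$B_1=\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad B_2=\begin{bmatrix}0&0\\1&-1\end{bmatrix},\qquad \beta_1=-1,\qquad\beta_2=1.$$

Start in mode 1, and switch at $t_1=1$ and at $t_k=4\cdot3^{k-2}$ for $k\ge2$. The function $u:=\tau_1-\tau_2$ is affine between switches, and $u(t_k)=(-1)^{k-1}t_k/2$ for $k\ge2$. Hence $|u(t)|\le t/2$ for $t\ge t_2$. The traces of the two blocks integrate to $u$ and $-u$.

The bound (6) equals $\limsup_{T\to\infty}|u(T)|/T=1/2$. Both $B_p$ are singular, so $\check\mu_p^1\le0$ for every norm. Only the second block therefore contributes to (7), which also equals $1/2$. Part 2 of Theorem 2 gives

$$h\ge\limsup_{k\to\infty}\frac1{t_k}\Big(\max_{[0,t_k]}u+\max_{[0,t_k]}(-u)\Big)=\lim_{k\to\infty}\frac{t_k+t_{k-1}}{2t_k}=\frac23.$$

## VI. Proofs of main results

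### A. The variational equation

We use the following textbook facts. The solution $\xi$ is continuous in $(t,x)$. Each map $\xi(t,\cdot)$ is a finite composition of flow maps, so it is injective and continuously differentiable. Its Jacobian $\Phi(t,x)$ is continuous in $t$ and, between switches, satisfies [17, Ch. V]

$$\partial_t\Phi(t,x)=A(t,x)\Phi(t,x),\qquad\Phi(0,x)=I,\qquad A(t,x):=Jf_{\sigma(t)}(\xi(t,x)).$$

For such a linear equation with piecewise-continuous coefficients, Coppel's inequality [15, Th. 2.8.27] and Liouville's formula [16, Th. 4.1] state that

$$\|\Phi(t,x)\|\le\exp\int_0^t\mu(A(s,x))\,ds,\qquad
\det\Phi(t,x)=\exp\int_0^t\operatorname{tr}(A(s,x))\,ds. \tag{8}$$

### B. Weighted averages

**Lemma 1.** *Let $g:[0,\infty)\to\mathbb R$ be locally integrable. Suppose that real numbers $c_p$ satisfy $\limsup_{t\to\infty:\,\sigma(t)=p}g(t)\le c_p$ for all $p\in\mathcal P_\infty$. Then there is a nonnegative, nondecreasing function $r(t)=o(t)$ such that*

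$$\int_0^tg(s)\,ds\le\sum_{p\in\mathcal P_\infty^+}c_p\tau_p(t)+r(t)\qquad\forall t\ge0.$$

*Proof.* Set $c_p:=0$ for $p\notin\mathcal P_\infty$, and let $w(s):=\max\{g(s)-c_{\sigma(s)},0\}$. There are finitely many modes, and eventually only persistent ones occur, so $w(s)\to0$. Integrating $g(s)\le c_{\sigma(s)}+w(s)$ gives the inequality with

$$r(t):=\int_0^tw(s)\,ds+\sum_{p\notin\mathcal P_\infty^+}|c_p|\,\tau_p(t).$$

Each term is nonnegative, nondecreasing, and $o(t)$. ∎

We apply the lemma to functions $g(t)=\max_{x\in Q}\varphi(A(t,x))$ with $Q$ compact and $\varphi$ continuous. These are piecewise continuous and locally bounded, hence locally integrable.

### C. Proof of Theorem 1

*Upper bound.* Take any $\lambda>0$ with $\lambda>\limsup_{t\to\infty}\sum_{p\in\mathcal P_\infty^+}\hat\mu_p\rho_p(t)$. It suffices to show that $h\le n\lambda$.

Apply Lemma 1 with $g(t)=\max_{x\in\operatorname{co}(K)}\mu(A(t,x))$ and $c_p=\hat\mu_p$. It shows that the continuous function $\int_0^tg(s)\,ds-\lambda t$ is eventually negative, hence bounded above by a constant $\log C$. By (8), $\|\Phi(t,x)\|\le Ce^{\lambda t}$ for all $t\ge0$ and $x\in\operatorname{co}(K)$. The mean value inequality on this convex set gives

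$$|\xi(t,y)-\xi(t,x)|\le Ce^{\lambda T}|y-x|\qquad\forall x,y\in K,\ t\in[0,T].$$

Enclose $K$ in a cube of diameter $d$. Cut it into $k^n$ equal subcubes, where $k:=\lfloor Cde^{\lambda T}/\varepsilon\rfloor+1$, and pick one point of $K$ from each subcube that meets $K$. Each subcube has diameter $d/k<\varepsilon/(Ce^{\lambda T})$, so these points form a $(T,\varepsilon)$-spanning set. Therefore

$$S(\varepsilon,T)\le\big(Cde^{\lambda T}/\varepsilon+1\big)^n,$$

and $h\le n\lambda$.

*Lower bound.* Apply Lemma 1 with $g(t)=\max_{x\in K}\big(-\operatorname{tr}(A(t,x))\big)$ and $c_p=-\check\chi_p$. Let $V_\varepsilon$ be the volume of a ball of radius $\varepsilon$. If $E$ is $(T,\varepsilon)$-spanning, the $\varepsilon$-balls centered at the points of $\xi(T,E)$ cover $\xi(T,K)$. By change of variables and (8),

$$S(\varepsilon,T)\,V_\varepsilon\ge\operatorname{vol}(\xi(T,K))=\int_K\det\Phi(T,x)\,dx\ge\operatorname{vol}(K)\exp\Big(\sum_{p\in\mathcal P_\infty^+}\check\chi_p\tau_p(T)-r(T)\Big).$$

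Since $\operatorname{vol}(K)>0$, we may take logarithms, divide by $T$, and pass to the upper limit. Together with $h\ge0$, this gives (4). ∎

*Remark 2.* Picking a point of $K$ in each subcube makes the shape of $K$ irrelevant. The construction in [13, Sec. VI-B] instead takes the lattice points that lie in $K$, and the boxes around them need not cover $K$. For example, they miss the point $2$ if $K=[0,1]\cup\{2\}$ and the spacing $\theta<1$ satisfies $2/\theta\notin\mathbb Z$.

### D. Proof of Theorem 2

Use the norm $|x|:=\max_i|x_i|_i$. Let $A^i$ and $\Phi^i$ be the matrices of Subsection VI-A for block $i$.

*Upper bound.* For each $i$, apply Lemma 1 with $g(t)=n_i\max_{x_i\in\operatorname{co}(K_i)}\mu_i(A^i(t,x_i))$ and $c_p=b_p^i$, and call the remainder $r_i$. As $r_i$ is nondecreasing, (8) and the mean value inequality show that every $\xi^i(t,\cdot)$ with $t\le T$ is Lipschitz on $K_i$ with constant

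$$L_i:=\exp\big((M_i^b(T)+r_i(T))/n_i\big)\ge1.$$

Enclose $K_i$ in a cube of diameter $d_i$, and cut it into $k_i^{n_i}$ equal subcubes, where

$$k_i:=\lfloor d_iL_i/\varepsilon\rfloor+1\le(d_i/\varepsilon+1)L_i.$$

Pick one point of $K$ from each product of subcubes that meets $K$. These points form a $(T,\varepsilon)$-spanning set. For fixed $\varepsilon$, it follows that

$$\log S(\varepsilon,T)\le\sum_{i=1}^mn_i\log k_i\le\sum_{i=1}^mM_i^b(T)+o(T).$$

Hence $h\le H(b)$.

*Lower bound.* For each $i$, apply Lemma 1 with $g(t)=\max_{x_i\in K_i}\big(-\operatorname{tr}(A^i(t,x_i))\big)$ and $c_p=-a_p^i$, and again call the remainder $r_i$. Given $T$, choose $s_i\in[0,T]$ attaining the maximum $M_i^a(T)$, and observe block $i$ at time $s_i$:

$$\Psi(x):=\big(\xi^1(s_1,x_1),\dots,\xi^m(s_m,x_m)\big).$$

This map is injective and continuously differentiable. If $E$ is $(T,\varepsilon)$-spanning, then by our choice of norm the $\varepsilon$-balls centered at the points of $\Psi(E)$ cover $\Psi(K)$. Using (8) and $r_i(s_i)\le r_i(T)$, we obtain

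$$S(\varepsilon,T)\,V_\varepsilon\ge\operatorname{vol}(\Psi(K))=\int_K\prod_{i=1}^m\det\Phi^i(s_i,x_i)\,dx\ge\operatorname{vol}(K)\exp\sum_{i=1}^m\big(M_i^a(T)-r_i(T)\big).$$

Hence $h\ge H(a)$. ∎

## VII. Conclusion

The general entropy bounds of [13] were proved under their original hypotheses by one averaging inequality, one subdivision of a cube, and one change of variables. Transients and modes of zero density are absorbed together in a sublinear remainder. Since that remainder is monotone, the argument extends to block-diagonal systems, where a separate observation time for each block merges the two earlier lower bounds.
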